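# LAST-ITERATE RATES FOR RANDOMLY SAMPLED SPLIT INCLUSION, FIXED-POINT AND FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the mean squared residual of the $n$th iterate of Hilbert space methods that apply, at each step, one mapping drawn independently from a fixed distribution. No error bound is assumed and the iterates are not averaged. For a split variational inclusion and a countable family of continuous pseudocontractions having a common solution, a sampled composite viscosity method with explicit parameters converges strongly almost surely and attains the optimal rate $1/n$. Without the viscosity term, its worst-case rate is exactly of order $n^{-1/2}$. For problems of gradient type, viscosity is not needed to reach the exponent $1$. Random projections onto convex sets with a common point have rate $O(n^{-1}\log^2n)$. The stochastic gradient method for convex $K$-smooth functions with a common minimizer has objective error $O(n^{-1}\log^3n)$ for every constant step size below $2/K$. The randomized Kaczmarz method for consistent linear systems has the optimal rate $1/n$, where the best exponent previously known to us was slightly above $3/4$.

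**Keywords.** Split variational inclusion problem; Pseudocontractive mapping; Viscosity method; Random projections; Kaczmarz method; Last iterate.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 65F10, 90C15.

## 1. INTRODUCTION-PRELIMINARIES

Throughout, $H$, $H_1$ and $H_2$ are separable real Hilbert spaces, $A:H_1\to H_2$ is bounded and linear, and $L=\|A\|^2$. For a nonempty closed convex set $C$, we write $P_C$ for the metric projection and $d(x,C)=\|x-P_Cx\|$. Given maximal monotone operators $B_1$ on $H_1$ and $B_2$ on $H_2$, the split variational inclusion problem asks for a point $x$ with
$$0\in B_1x,\qquad 0\in B_2(Ax).$$
Its solution set is denoted by $\mathrm{Sol}(B_1,B_2)$. Byrne et al. [7] approached it by iterating
$$G=J^{B_1}_\lambda\big(I-\gamma A^*(I-J^{B_2}_\lambda)A\big),\qquad J^B_\lambda=(I+\lambda B)^{-1}.$$
We always take $\lambda,\gamma>0$ with $\gamma L<2$. When $B_1$ and $B_2$ are normal cones, this iteration is the CQ algorithm [6] for the split feasibility problem.

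A mapping $S$ is pseudocontractive when $I-S$ is monotone. In 2019, Ceng [8] sought a point of
$$\Omega=\mathrm{Sol}(B_1,B_2)\cap\bigcap_i\mathrm{Fix}(S_i)$$
for a sequence of pseudocontractions $S_i$ on $H_1$, by means of the scheme
$$\begin{cases}u_n=\omega_nx_n+(1-\omega_n)S_nu_n,\\ x_{n+1}=\alpha_n\delta f(x_n)+\beta_nx_n+[(1-\beta_n)I-\alpha_n\mu F]Gu_n.\end{cases}\tag{1.1}$$
Here $f$ is nonexpansive, $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, and
$$0<\mu<2\eta/\kappa^2,\qquad 0<\delta<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.\tag{1.2}$$
His strong convergence theorem gives no rate. It requires the $S_n$ to be uniformly Lipschitzian and to converge, with summable increments on bounded sets, to one mapping whose fixed-point set is $\bigcap_i\mathrm{Fix}(S_i)$.

A family of unrelated constraints has no such limit. A natural way to handle it is to draw one member at random at each step; see [15, 16] for convergence results of this kind. One then wants to know how well the current iterate satisfies the whole family. For a single firmly nonexpansive mapping, the squared residuals are summable and nonincreasing, hence $O(1/n)$. For a random product their expectations remain summable, but they need not decrease.

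This difficulty is already present for the randomized Kaczmarz method [19] and, more generally, for stochastic gradient steps of size $h$ on convex functions with $K$-Lipschitzian gradients. In 2021, Varre et al. [21] obtained the rate $O(n^{-1}\log n)$ for consistent least squares, with a step size reduced by the logarithm of the horizon. In 2025, Evron et al. [12] obtained $O(n^{-1/4})$ for unrelaxed random projections. Attia et al. [1] bounded the objective error of the last iterate with a loss of about $n^{hK/2}$ relative to the averaged iterate; see also [13]. For projections, where $hK=1$, this gives $O(n^{-1/2})$. In 2026, Dereziński and Dong [10] improved the linear case to $O(n^{-3/4-\theta})$ with a small $\theta>0$. Last-iterate estimates for the residual of the mean mapping in noisy Krasnosel'skii–Mann iterations appear in [9, 20].

In this paper we determine the worst-case exponent in each of the following settings. All of them assume independent, identically distributed samples and a common solution.

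| Method | Expected error of $x_n$ | Result |
|---|---|---|
| Sampled (1.1), with specified $\alpha_n$ of order $1/n$ | squared residual $O(1/n)$ | Theorem 2.1 |
| Sampled (1.1), with $\alpha_n=0$ | squared residual $O(n^{-1/2})$, sharp | Theorem 2.2 |
| Random projections and CQ steps | squared residual $O(n^{-1}\log^2n)$ | Theorem 2.3 |
| Convex gradient steps, $hK<2$ | objective error $O(n^{-1}\log^3n)$ | Theorem 2.4 |
| Randomized Kaczmarz | squared residual $O(1/n)$ | Theorem 2.5 |

No method using $n$ samples can beat the order $1/n$ in the worst case (Proposition 2.1). Theorem 2.4 also treats problems without a common minimizer.

The proofs compare a trajectory with copies of itself in which steps are inserted or omitted. Driving two trajectories by the same random mappings is classical [11], and changing or omitting one sample is the basic device of algorithmic stability [4, 14]. We use these devices to control the variation of the residual in time.

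In what follows, $\xi,\xi_0,\xi_1,\dots$ are independent and identically distributed indices, all functions of $(\xi,x)$ are jointly measurable, and $x_0$ is deterministic. The following known facts will be used.

**Lemma 1.1** ([3]). *A continuous monotone mapping on $H$ is maximal monotone. A resolvent $J$ of a maximal monotone operator is defined on all of $H$ and satisfies*
$$\|Jx-Jy\|^2+\|(I-J)x-(I-J)y\|^2\le\|x-y\|^2.$$
*Equivalently, $\langle (I-J)x-(I-J)y,x-y\rangle\ge\|(I-J)x-(I-J)y\|^2$.*

**Lemma 1.2** ([5]). *If $T:H\to H$ is nonexpansive, $w_k\rightharpoonup w$ and $w_k-Tw_k\to0$, then $Tw=w$.*

**Lemma 1.3** ([23]). *Under (1.2), $I-t\mu F$ is $(1-t\tau)$-Lipschitzian for every $t\in[0,1]$.*

**Lemma 1.4** ([2, 3]). *If $\varphi:H\to\mathbb R$ is convex and $g=\nabla\varphi$ is $q$-Lipschitzian, then*
$$\varphi(y)\ge\varphi(x)+\langle g(x),y-x\rangle+\tfrac1{2q}\|g(x)-g(y)\|^2.$$
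*In particular, $\langle g(x)-g(y),x-y\rangle\ge\frac1q\|g(x)-g(y)\|^2$.*

**Lemma 1.5** ([22]). *Let $a_n,c_n\ge0$ and $\lambda_n\in[0,1]$ satisfy $a_{n+1}\le(1-\lambda_n)a_n+c_n$. If $\sum\lambda_n=\infty$ and $\sum c_n<\infty$, then $a_n\to0$.*

## 2. MAIN RESULTS

We call $\rho:H\to[0,\infty)$ a *residual* of $T:H\to H$ if
$$\|Tx-Ty\|^2+(\rho(x)-\rho(y))^2\le\|x-y\|^2,\qquad\forall x,y\in H.\tag{2.1}$$
For example, $d(\cdot,C)$ is a residual of $P_C$. The next lemma replaces the missing monotonicity of the residuals.

**Lemma 2.1.** *Let $\rho_\xi$ be a residual of $T_\xi$, and let $p$ satisfy $\mathbb E(\|T_\xi p\|^2+\rho_\xi(p)^2)<\infty$. Put $x_{n+1}=T_{\xi_n}x_n$ and $r_n=(\mathbb E\rho_\xi(x_n)^2)^{1/2}$.*

(i) *For all $k\ge0$ and $j\ge1$,*
$$\sum_{t\ge k}(r_{t+j}-r_t)^2\le\mathbb E\|x_{k+j}-x_k\|^2.$$

(ii) *Suppose that $k\le n$, $D\ge 0$, and $\mathbb E\|x_{k+j}-x_k\|^2\le jD^2$ for all $j\ge1$. Then, for every integer $l\ge0$,*
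$$r_n\le\Big(2^{-l}\sum_{t=n}^{n+2^l-1}r_t^2\Big)^{1/2}+\frac{lD}2.$$

(iii) *If $T_\xi p=p$ and $\rho_\xi(p)=0$ for all $\xi$, then $\sum_{t\ge0}r_t^2\le\|x_0-p\|^2$.*

*Proof.* By (2.1), all random variables involved are square integrable. Let $(\zeta_t)$ be an independent copy of $(\xi_t)$, and define
$$y_k=x_k,\quad y_k'=x_{k+j},\qquad y_{t+1}=T_{\zeta_t}y_t,\quad y'_{t+1}=T_{\zeta_t}y'_t\quad(t\ge k).$$
Then $y_t$ has the law of $x_t$, the point $y_t'$ has the law of $x_{t+j}$, and $\zeta_t$ is independent of both. The triangle inequality in $L^2$ and (2.1) give
$$(r_{t+j}-r_t)^2\le\mathbb E\big(\rho_{\zeta_t}(y_t')-\rho_{\zeta_t}(y_t)\big)^2\le\mathbb E\|y_t'-y_t\|^2-\mathbb E\|y'_{t+1}-y_{t+1}\|^2.$$
Summation proves (i).

For (ii), let $a_i$ be the arithmetic mean of $r_n,\dots,r_{n+2^i-1}$. By (i) and the Cauchy–Schwarz inequality,
$$a_i-a_{i+1}=2^{-i-1}\sum_{t=n}^{n+2^i-1}(r_t-r_{t+2^i})\le2^{-i-1}\,2^{i/2}\,(2^iD^2)^{1/2}=\frac D2.$$
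Thus $r_n=a_0\le a_l+lD/2$, and $a_l$ is at most the corresponding quadratic mean.

Part (iii) follows by taking $y=p$ in (2.1) and summing along the trajectory. □

Fix $\omega\in(0,1)$. For a continuous pseudocontraction $S$ on $H_1$, the equation $u=\omega x+(1-\omega)Su$ has the unique solution
$$u=J_Sx,\qquad J_S:=\Big(I+\frac{1-\omega}{\omega}(I-S)\Big)^{-1},$$
by Lemma 1.1. Moreover, $\mathrm{Fix}(J_S)=\mathrm{Fix}(S)$. Put $\chi=\gamma(2-\gamma L)>0$.

**Lemma 2.2.** *The mapping $GJ_S$ has a residual $\rho$ that vanishes on $\mathrm{Fix}(S)\cap\mathrm{Sol}(B_1,B_2)$ and satisfies*
$$\|x-GJ_Sx\|\le c\rho(x),$$
$$\|x-J_Sx\|^2+\|x-J^{B_1}_\lambda x\|^2+\|Ax-J_\lambda^{B_2}Ax\|^2\le c^2\rho(x)^2,$$
*where $c$ depends only on $\gamma$ and $L$.*

*Proof.* Set
$$u=J_Sx,\qquad b=(I-J_\lambda^{B_2})Au,\qquad w=u-\gamma A^*b,\qquad y=J_\lambda^{B_1}w=GJ_Sx.$$
Let $\rho(x)$ be the norm of $(x-u,\sqrt\chi\,b,w-y)$ in $H_1\times H_2\times H_1$. It vanishes at common solutions. Writing $\Delta$ for the difference between the values at two initial points, Lemma 1.1 gives
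$$\begin{aligned}\|\Delta u\|^2+\|\Delta(x-u)\|^2&\le\|\Delta x\|^2,\\ \|\Delta w\|^2+\chi\|\Delta b\|^2&\le\|\Delta u\|^2,\\ \|\Delta y\|^2+\|\Delta(w-y)\|^2&\le\|\Delta w\|^2.\end{aligned}$$
The middle line uses $\langle\Delta b,A\Delta u\rangle\ge\|\Delta b\|^2$. Adding the three lines proves (2.1).

The mappings $I-J^{B_1}_\lambda$ and $I-J^{B_2}_\lambda$ are nonexpansive. Hence both $\|x-y\|$ and $\|x-J_\lambda^{B_1}x\|$ are at most
$$\|x-w\|+\|w-y\|\le\|x-u\|+\gamma\sqrt L\|b\|+\|w-y\|,$$
and $\|Ax-J^{B_2}_\lambda Ax\|\le\|b\|+\sqrt L\|x-u\|$. Both estimates follow. □

Now let $\{S_i\}$ be any finite or countable family of continuous pseudocontractions on $H_1$ with $\Omega\ne\emptyset$. Suppose that $\pi_i=\mathbb P(\xi=i)>0$ for every $i$. For $\beta\in[0,1)$, consider
$$\begin{cases}u_n=\omega x_n+(1-\omega)S_{\xi_n}u_n,\\ x_{n+1}=\alpha_n\delta f(x_n)+\beta x_n+[(1-\beta)I-\alpha_n\mu F]Gu_n,\qquad n\ge0.\end{cases}\tag{2.2}$$
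We measure the violation of all the constraints by
$$\mathcal R(x)=\sum_i\pi_i\|x-J_{S_i}x\|^2+\|x-J^{B_1}_\lambda x\|^2+\|Ax-J^{B_2}_\lambda Ax\|^2.$$
Its zero set is the closed convex set $\Omega$. If every $S_i$ is $\ell$-Lipschitzian, then $\mathcal R$ also controls $\sum_i\pi_i\|x-S_ix\|^2$, because
$$\|x-S_ix\|\le\Big(\ell+\frac1{1-\omega}\Big)\|x-J_{S_i}x\|.$$

**Theorem 2.1.** *In the setting of (2.2), let $f$ be nonexpansive, let $F$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and assume (1.2). Put*
$$\nu=\tau-\delta,\qquad m=\frac4{\nu(1-\beta)},\qquad\alpha_n=\frac2{\nu(n+m)}.$$
*Let $z$ be the unique point of $\Omega$ such that $\langle\delta f(z)-\mu Fz,p-z\rangle\le0$ for all $p\in\Omega$, and set*
$$R=\max\{\|x_0-z\|,\ \|\delta f(z)-\mu Fz\|/\nu\}.$$
*Then $x_n\to z$ strongly almost surely, and, with $c$ from Lemma 2.2,*
$$\mathbb E\,\mathcal R(x_n)\le\frac{100\,c^2m^2R^2}{(1-\beta)(n+m)},\qquad\forall n\ge0.$$

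*Proof.* The point $z$ is the fixed point of the contraction $P_\Omega(I-\mu F+\delta f)$. Put $v=\delta f(z)-\mu Fz$ and $W_i=GJ_{S_i}$. Let $\rho_i$ be the residual from Lemma 2.2, and let $r_n^2=\mathbb E\rho_\xi(x_n)^2$. Note that $m\ge4$ and $\alpha_n\le(1-\beta)/2$. We have $x_{n+1}=\Phi_{\alpha_n,\xi_n}x_n$, where
$$\Phi_{\alpha,i}x=\alpha\delta f(x)+\beta x+[(1-\beta)I-\alpha\mu F]W_ix.$$
For $0\le\alpha\le(1-\beta)/2$, Lemma 1.3 gives
$$\|\Phi_{\alpha,i}x-\Phi_{\alpha,i}y\|\le(\alpha\delta+\beta)\|x-y\|+(1-\beta-\alpha\tau)\|W_ix-W_iy\|.$$
The two coefficients sum to $1-\alpha\nu\ge\frac12$, and the second is at least $(1-\beta)/2$. Convexity of the square and (2.1) therefore yield, with $\theta=(1-\beta)/4$,
$$\|\Phi_{\alpha,i}x-\Phi_{\alpha,i}y\|^2\le(1-\alpha\nu)^2\|x-y\|^2-\theta(\rho_i(x)-\rho_i(y))^2.\tag{2.3}$$
Since $\Phi_{\alpha,i}z=z+\alpha v$, each $\Phi_{\alpha,i}$ preserves the ball $\|x-z\|\le R$. On this ball,
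$$\|\delta f(x)-\mu FW_ix\|\le(\nu+\delta+\mu\kappa)R\le3R.\tag{2.4}$$
From (2.3) and $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, we also get
$$\|x_{t+1}-z\|^2\le(1-\alpha_t\nu)\|x_t-z\|^2-\theta\rho_{\xi_t}(x_t)^2+2\alpha_t\langle v,x_{t+1}-z\rangle.\tag{2.5}$$

We first bound the variation of $(r_t)$. Take an independent copy $(\zeta_t)$ of $(\xi_t)$, and set
$$y_0=x_0,\quad y_0'=x_1,\qquad y_{t+1}=\Phi_{\alpha_t,\zeta_t}y_t,\quad y'_{t+1}=\Phi_{\alpha_{t+1},\zeta_t}y_t'.$$
Then $y_t$ and $y'_t$ have the laws of $x_t$ and $x_{t+1}$. Put $e_t=(\mathbb E\|y_t-y_t'\|^2)^{1/2}$, $s_t=t+m$ and $D=2mR$. Since $D\ge6R/\nu$, (2.3) and (2.4) imply
$$e_{t+1}\le\Big[\Big(1-\frac2{s_t}\Big)^2e_t^2-\theta(r_{t+1}-r_t)^2\Big]^{1/2}+\frac D{s_t(s_t+1)}.\tag{2.6}$$
We have $e_0\le2R=D/s_0$ and
$$\frac{s-2}{s^2}+\frac1{s(s+1)}\le\frac1{s+1},$$
so $e_t\le D/s_t$ by induction. Squaring (2.6) now gives
$$\theta(r_{t+1}-r_t)^2\le e_t^2-e_{t+1}^2+3D^2s_t^{-3}.$$
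As $s_n\ge4$, summation yields
$$\theta\sum_{t\ge n}(r_{t+1}-r_t)^2\le\frac{4D^2}{s_n^2}.\tag{2.7}$$

Next, take expectations in (2.5) and sum over the $\lceil s_n\rceil$ indices starting at $n$. The last term of (2.5) is at most $4R^2/s_n$, so the sum of $\theta r_t^2$ over these indices is at most $6R^2$. Hence some $t$ with $0\le t-n<s_n$ satisfies $\theta r_t^2\le6R^2/s_n$. By (2.7) and the Cauchy–Schwarz inequality,
$$r_n\le r_t+\sqrt{s_n}\,\frac{2D}{\sqrt\theta\,s_n}\le\frac{(\sqrt6+4m)R}{\sqrt{\theta s_n}}\le\frac{5mR}{\sqrt{\theta s_n}}.$$
The rate follows from $\mathbb E\,\mathcal R(x_n)\le c^2r_n^2$.

It remains to prove strong convergence. For every $\varepsilon>0$ there is $C_\varepsilon\ge0$ such that
$$\langle v,x-z\rangle\le\varepsilon+C_\varepsilon\mathcal R(x)\qquad\text{whenever }\|x-z\|\le R.$$
Otherwise the ball would contain a sequence $w_k\rightharpoonup w$ with $\mathcal R(w_k)\to0$ and $\langle v,w_k-z\rangle>\varepsilon$. Lemma 1.2, applied to each resolvent occurring in $\mathcal R$, would give $w\in\Omega$. This contradicts the definition of $z$.

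By (2.5), the numbers $a_t=(\|x_t-z\|^2-2\varepsilon/\nu)_+$ therefore satisfy
$$a_{t+1}\le(1-\alpha_t\nu)a_t+2C_\varepsilon\alpha_t\mathcal R(x_{t+1}).$$
The rate already proved shows that $\sum_t\alpha_t\mathcal R(x_{t+1})$ has finite expectation, so it is finite almost surely. On this event, Lemma 1.5 gives $a_t\to0$ for every $\varepsilon>0$. Thus $x_t\to z$. □

Viscosity terms are usually introduced to obtain strong convergence. The next theorem shows that, under sampling, they also double the exponent of the rate.

**Theorem 2.2.** *Consider (2.2) with $\alpha_n=0$ for all $n$.*

(i) *For every $n\ge1$, with $c$ from Lemma 2.2,*
$$\mathbb E\,\mathcal R(x_n)\le\frac{c^3\,d(x_0,\Omega)^2}{\sqrt{(1-\beta)n}}.$$

(ii) *For every $n\ge1$ there is an instance on $\ell^2$, with $B_1=B_2=0$ and two equally likely linear $\frac{1+\omega}{1-\omega}$-Lipschitzian pseudocontractions, such that $x_0\notin\Omega$ and*
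$$\mathbb E\,\mathcal R(x_n)\ge\frac{d(x_0,\Omega)^2}{150\sqrt n}.$$

*Proof.* (i) We prove a more general statement. In the setting of Lemma 2.1(iii), suppose that $\|x-T_\xi x\|\le c_0\rho_\xi(x)$ for all $x$ and $\xi$. Put
$$U=\sum_{t<n}r_t^2,\qquad V=\sum_{t\ge n}r_t^2,$$
and choose $k<n$ with $r_k^2\le U/n$. Since $r_t\to0$, Lemma 2.1(i) with $j=1$ and the Cauchy–Schwarz inequality give
$$r_n^2=\sum_{t\ge n}(r_t-r_{t+1})(r_t+r_{t+1})\le2c_0r_k\sqrt V\le\frac{2c_0\sqrt{UV}}{\sqrt n}\le\frac{c_0\|x_0-p\|^2}{\sqrt n}.\tag{2.8}$$
Let $\rho_i$ be the residual of $GJ_{S_i}$ from Lemma 2.2. Then $T_i=\beta I+(1-\beta)GJ_{S_i}$ has the residual $\sqrt{1-\beta}\,\rho_i$, with $c_0=c\sqrt{1-\beta}$. For this residual, $\mathbb E\,\mathcal R(x_n)\le c^2r_n^2/(1-\beta)$. Taking $p=P_\Omega x_0$ proves (i).

(ii) Regard $\ell^2(\mathbb Z;\mathbb C)$ as a real Hilbert space. Let $s=\lceil\sqrt n\rceil$, and choose $\vartheta\in(0,\pi/2]$ with $\sin^2\vartheta=1/s$. Define linear isometries by
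$$(N_\pm x)(k+1)=\begin{cases}e^{\pm\mathrm i\vartheta}x(k),&k\ge0,\\ x(k),&k<0.\end{cases}$$
The operator $(I-N_\pm)(2I+N_\pm)^{-1}$ has norm at most $2$. It is monotone, because
$$\langle(I-N_\pm)y,(2I+N_\pm)y\rangle=\|y\|^2-\langle N_\pm y,y\rangle\ge0.$$
Hence
$$S_\pm=I-\frac\omega{1-\omega}(I-N_\pm)(2I+N_\pm)^{-1}$$
are pseudocontractions with the stated Lipschitz constant, and $J_{S_\pm}=(2I+N_\pm)/3$. Neither $N_+$ nor $N_-$ has a nonzero fixed point, so $\Omega=\{0\}$.

Since $G=I$, the iteration is $x_{t+1}=((1-a)I+aN_{\xi_t})x_t$ with $a=(1-\beta)/3$. By independence,
$$\mathbb Ex_n=((1-a)I+aN)^nx_0,$$
where $N=(N_++N_-)/2$ is the shift with weight $\cos\vartheta$ at the sites $k\ge0$ and weight $1$ elsewhere.

Let $x_0$ be the indicator of the integers in $[-an-s,\,-an+2s)$. Then $\|x_0\|^2=3s\le6\sqrt n$. Let $Y$ be binomial with parameters $n$ and $a$, so that its variance is at most $2n/9$. For $0\le k<s$, the binomial expansion and Chebyshev's inequality give
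$$(\mathbb Ex_n)(k)\ge(\cos\vartheta)^k\,\mathbb E\,x_0(k-Y)\ge(\cos\vartheta)^k\,\mathbb P(|Y-an|<s)\ge\tfrac79(\cos\vartheta)^k.$$
On the other hand,
$$\mathcal R(x)\ge\frac14\|J_{S_+}x-J_{S_-}x\|^2=\frac1{9s}\sum_{k\ge0}|x(k)|^2.$$
By Jensen's inequality,
$$\mathbb E\,\mathcal R(x_n)\ge\frac{49}{729\,s}\sum_{k=0}^{s-1}\Big(1-\frac1s\Big)^k\ge\frac{49}{729}\Big(1-\frac1e\Big)>\frac1{25}\ge\frac{\|x_0\|^2}{150\sqrt n}.\qquad\square$$

Estimate (2.8) applies, with $c_0=1$ and $\rho_\xi(x)=\|x-T_\xi x\|$, to every random family of firmly nonexpansive mappings with a common fixed point. For projections one can do much better. Their mean squared displacement over $j$ steps grows at most linearly in $j$, so Lemma 2.1 can be used at all time scales.

**Theorem 2.3.** *Let $C_\xi\subset H_1$ and $Q_\xi\subset H_2$ be closed convex sets with $p\in C_\xi$ and $Ap\in Q_\xi$ for all $\xi$. Let $n\ge1$ and $l=\lceil\log_2n\rceil$.*

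(i) *The random projection method $x_{t+1}=P_{C_{\xi_t}}x_t$ satisfies*
$$\mathbb E\,d(x_n,C_\xi)^2\le\Big(1+\frac{l^2}4\Big)\frac{\|x_0-p\|^2}n.$$

(ii) *The random CQ method $x_{t+1}=P_{C_{\xi_t}}\big(x_t-\gamma A^*(I-P_{Q_{\xi_t}})Ax_t\big)$ satisfies*
$$\mathbb E\big[d(x_n,C_\xi)^2+d(Ax_n,Q_\xi)^2\big]\le c_1(1+l^2)\frac{\|x_0-p\|^2}n,$$
*where $c_1$ depends only on $\gamma$ and $L$.*

*Proof.* For a nonempty closed convex set $Q$, the inequality $\langle a-P_Qa,P_Qa-P_Qb\rangle\ge0$ implies
$$\langle a-P_Qa,a-b\rangle\ge d(a,Q)^2-d(a,Q)\,d(b,Q).$$
Consequently, for all $x$ and $y$,
$$\begin{aligned}\|x-\gamma A^*(I-P_Q)Ax-y\|^2&\le\|x-y\|^2-\chi\,d(Ax,Q)^2+2\gamma\,d(Ax,Q)\,d(Ay,Q)\\&\le\|x-y\|^2+\frac{\gamma^2}\chi\,d(Ay,Q)^2.\end{aligned}$$
The case $A=I$, $\gamma=1$ reads $\|P_Cx-y\|^2\le\|x-y\|^2+d(y,C)^2$.

Let $T_\xi$ denote one step of the method. In (i), take $\rho_\xi=d(\cdot,C_\xi)$. In (ii), take the residual of Lemma 2.2 with $S=I$ and the normal cones of $C_\xi$ and $Q_\xi$. The inequalities above give
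$$\|T_\xi x-y\|^2\le\|x-y\|^2+b_0\rho_\xi(y)^2,$$
with $b_0=1$ in (i) and $b_0=(1+\gamma^2/\chi)c^2$ in (ii). Apply this $j$ times with $y=x_k$. Since $\xi_k,\xi_{k+1},\dots$ are independent of $x_k$,
$$\mathbb E\|x_{k+j}-x_k\|^2\le jb_0r_k^2.$$
Choose $U$, $V$ and $k$ as in the proof of (2.8). Parts (ii) and (iii) of Lemma 2.1 yield
$$r_n\le\sqrt{\frac Vn}+\frac l2\sqrt{\frac{b_0U}n}\le\Big(1+\frac{b_0l^2}4\Big)^{1/2}\frac{\|x_0-p\|}{\sqrt n}.$$
This is (i), and (ii) follows from Lemma 2.2. □

The same argument extends to arbitrary smooth convex functions, even without a common minimizer.

**Theorem 2.4.** *Let $\varphi_\xi:H\to\mathbb R$ be convex with $K$-Lipschitzian gradients. Suppose that some $p$ satisfies*
$$\mathbb E|\varphi_\xi(p)|<\infty,\qquad\sigma^2:=\mathbb E\|\nabla\varphi_\xi(p)\|^2<\infty,\qquad\mathbb E\nabla\varphi_\xi(p)=0.$$
*Put $\varphi=\mathbb E\varphi_\xi$. Let $0<hK\le q<2$ and $x_{t+1}=x_t-h\nabla\varphi_{\xi_t}(x_t)$. Then, for all $n\ge1$,*
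$$\mathbb E\|x_{n+1}-x_n\|^2\le C_q\log^2(n+1)\Big(\frac{\|x_0-p\|^2}n+h^2\sigma^2\Big),\tag{2.9}$$
$$\mathbb E\varphi(x_n)-\min\varphi\le C_q\log^3(n+1)\Big(\frac{\|x_0-p\|^2}{hn}+h\sigma^2\Big),\tag{2.10}$$
*where $C_q$ depends only on $q$.*

*Proof.* Replacing $\varphi_\xi$ by $h\varphi_\xi$, we may assume that $h=1$ and that $g_\xi=\nabla\varphi_\xi$ is $q$-Lipschitzian. Below, $C$ denotes constants depending only on $q$. Put
$$T_\xi=I-g_\xi,\qquad\psi=\varphi-\varphi(p),\qquad\Gamma(x)=(\mathbb E\|g_\xi(x)\|^2)^{1/2}.$$
By Lemma 1.4, $(2/q-1)^{1/2}\|g_\xi(\cdot)\|$ is a residual of $T_\xi$. The same lemma gives $\mathbb E\|g_\xi(x)-g_\xi(p)\|^2\le2q\psi(x)$. Thus $\psi\ge0$ and
$$\Gamma(x)\le\sqrt{2q\psi(x)}+\sigma.\tag{2.11}$$

Fix $x$ and $y$, and put $a=\sqrt{2q\psi(x)}$ and $b=(\mathbb E\|g_\xi(x)-g_\xi(y)\|^2)^{1/2}$. Lemma 1.4 yields
$$\mathbb E\|T_\xi x-y\|^2\le\|x-y\|^2+2\psi(y)-\frac{a^2+b^2}q+\Gamma(x)^2.\tag{2.12}$$
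We have both $\Gamma(x)\le a+\sigma$ and $\Gamma(x)\le b+\Gamma(y)$. Apply $(u+v)^2\le\frac4{2+q}u^2+\frac4{2-q}v^2$ to each bound and average the results:
$$\Gamma(x)^2\le\frac2{2+q}(a^2+b^2)+\frac2{2-q}\big(\sigma^2+\Gamma(y)^2\big).$$
Since $\frac2{2+q}<\frac1q$, inserting this into (2.12) and using (2.11) at $y$ gives
$$\mathbb E\|T_\xi x-y\|^2\le\|x-y\|^2-\frac{2(2-q)}{2+q}\psi(x)+C\big(\psi(y)+\sigma^2\big).\tag{2.13}$$

Write
$$\Psi_t=\mathbb E\psi(x_t),\qquad\Gamma_t^2=\mathbb E\Gamma(x_t)^2=\mathbb E\|x_{t+1}-x_t\|^2,\qquad\varepsilon_n=\frac{\|x_0-p\|^2}n+\sigma^2.$$
Taking $y=p$ in (2.13), summing, and using (2.11), we obtain
$$\sum_{t<3n}(\Psi_t+\Gamma_t^2)\le Cn\varepsilon_n.\tag{2.14}$$
Choose $k<n$ with $\Psi_k\le C\varepsilon_n$. Applying (2.13) conditionally on the past, with $y=x_k$, gives $\mathbb E\|x_{k+j}-x_k\|^2\le Cj\varepsilon_n$ for all $j\ge1$. Lemma 2.1(ii) with $l=\lceil\log_2n\rceil$, together with (2.14), now gives $\Gamma_n\le C(1+l)\sqrt{\varepsilon_n}$. This proves (2.9).

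To pass to function values we use the suffix argument of Shamir and Zhang [18]. By (2.9),
$$\Lambda:=\max_{n/2\le t\le n}\Gamma_t^2\le C\varepsilon_n\log^2(n+1).$$
Let $\bar\Psi_j$ be the mean of $\Psi_{n-j+1},\dots,\Psi_n$. For $1\le j\le n/2$, use (2.12) with $y=x_{n-j}$, discard $b^2$, and sum over $x=x_t$ for $n-j\le t\le n$. This gives $\bar\Psi_{j+1}-\Psi_{n-j}\le\Lambda/2$. Since $j\bar\Psi_j=(j+1)\bar\Psi_{j+1}-\Psi_{n-j}$, it follows that
$$\bar\Psi_j\le\bar\Psi_{j+1}+\frac\Lambda{2j}.$$
Therefore
$$\Psi_n=\bar\Psi_1\le\bar\Psi_{\lfloor n/2\rfloor+1}+\tfrac12\Lambda(1+\log n).$$
The first term is at most $C\varepsilon_n$ by (2.14), and (2.10) follows. □

For linear problems the logarithms can be removed. The idea is to omit each past step in turn and to add up the resulting perturbations. Their sum obeys a closed recursion.

**Theorem 2.5.** *Let $M_\xi$ and $M$ be bounded linear operators on $H$, with $M$ self-adjoint. Suppose that, for some $q\in(0,2)$,*
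$$\mathbb EM_\xi x=Mx,\qquad\mathbb E\|M_\xi x\|^2\le q\langle Mx,x\rangle,\qquad\forall x\in H.$$
*Let $p\in H$, $x_{t+1}=x_t-M_{\xi_t}(x_t-p)$ and $E_t=\mathbb E\langle M(x_t-p),x_t-p\rangle$. Then, for all $n\ge0$,*
$$E_n\le\frac{2+q}{2-q}\cdot\frac1{n+1}\sum_{t=0}^nE_t\le\frac{2+q}{(2-q)^2}\cdot\frac{\|x_0-p\|^2}{n+1}.\tag{2.15}$$
*In particular, if $A$ is a nonzero matrix and $Ap=b$, then the randomized Kaczmarz method, with rows drawn with probabilities proportional to their squared norms, satisfies*
$$\mathbb E\|Ax_n-b\|^2\le\frac{3\,\|A\|_{\mathrm F}^2\,\|x_0-p\|^2}{n+1},$$
*where $\|A\|_{\mathrm F}$ is the Frobenius norm.*

*Proof.* Translate so that $p=0$. The hypotheses show that $M$ is positive semidefinite and that
$$\mathbb E\|x_{t+1}\|^2\le\mathbb E\|x_t\|^2-(2-q)E_t.$$
This proves the second inequality in (2.15).

For $0\le k<t$, let $x_t^{(k)}$ be obtained from
$$x_t=(I-M_{\xi_{t-1}})\cdots(I-M_{\xi_0})x_0$$
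by omitting the factor $I-M_{\xi_k}$. It has the law of $x_{t-1}$. Put
$$z_t=\sum_{k=0}^{t-1}\big(x_t-x_t^{(k)}\big),\qquad w_t=x_t+z_t.$$
We have $x_{t+1}^{(k)}=(I-M_{\xi_t})x_t^{(k)}$ for $k<t$, and $x_{t+1}^{(t)}=x_t$. Hence
$$z_0=0,\qquad z_{t+1}=z_t-M_{\xi_t}w_t.\tag{2.16}$$
On square-integrable random sequences, define the positive semidefinite symmetric form
$$[u,v]=\sum_{t=0}^n\mathbb E\langle Mu_t,v_t\rangle.$$
Since $\xi_t$ is independent of $(z_t,w_t)$, (2.16) gives
$$0\le\mathbb E\|z_{n+1}\|^2\le-2[z,w]+q[w,w]=2[x,w]-(2-q)[w,w].$$
Thus $[x,w]\ge0$ and $[x,w]^2\le[x,x][w,w]\le\frac2{2-q}[x,x][x,w]$. It follows that
$$[x,w]\le\frac2{2-q}[x,x].\tag{2.17}$$

Convexity of $y\mapsto\langle My,y\rangle$ gives
$$\langle Mx_t,x_t\rangle-\langle Mx_t^{(k)},x_t^{(k)}\rangle\le2\langle Mx_t,x_t-x_t^{(k)}\rangle.$$
Summing over $k<t$ and taking expectations, we get $t(E_t-E_{t-1})\le2\mathbb E\langle Mx_t,z_t\rangle$. Equivalently,
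$$(t+1)E_t-tE_{t-1}\le\mathbb E\langle Mx_t,2w_t-x_t\rangle.$$
This also holds for $t=0$ if $tE_{t-1}$ is read as $0$. Summing over $0\le t\le n$ and using (2.17),
$$(n+1)E_n\le2[x,w]-[x,x]\le\frac{2+q}{2-q}\sum_{t=0}^nE_t.$$
This is the first inequality in (2.15).

For the Kaczmarz method, $M_\xi$ is the orthogonal projection onto the span of the sampled row. Thus $q=1$ and $M=A^*A/\|A\|_{\mathrm F}^2$. □

A standard argument with a rarely sampled constraint shows that the exponent $1$ cannot be improved.

**Proposition 2.1.** *Fix $n\ge1$. In $H=\mathbb R$, let $p\in\{-1,1\}$, $C_1=\{p\}$ and $C_2=\mathbb R$, with $\mathbb P(\xi=1)=1/(n+1)$. For any rule, possibly randomized, that produces a point $\hat x$ from $C_{\xi_0},\dots,C_{\xi_{n-1}}$, one of the two values of $p$ gives*
$$\mathbb E\,d(\hat x,C_\xi)^2\ge\frac1{e(n+1)}.$$

*Proof.* With probability $(1-\frac1{n+1})^n\ge1/e$, only $C_2$ is drawn. Conditionally on this event, the law of $\hat x$ does not depend on $p$. The claim follows from $\frac12(|\hat x-1|^2+|\hat x+1|^2)\ge1$. □

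With $x_0=0$, this example belongs to the settings of Theorems 2.1 and 2.3–2.5. For Theorem 2.1, take $S_\xi=P_{C_\xi}$ and $B_1=B_2=0$, so that $\mathcal R(x)=(1-\omega)^2\mathbb E\,d(x,C_\xi)^2$. For Theorem 2.4, take $\varphi_\xi=\frac12d(\cdot,C_\xi)^2$. For Theorem 2.5, take $M_1=1$ and $M_2=0$.

**Remark 2.1.** We compare these results with earlier work.

(1) Relative to [8, Theorem 2.1], Theorem 2.1 needs no Lipschitz condition on the $S_i$, no summability of their increments and no limit mapping, and it gives a rate of optimal order. In return, the indices are random, the parameters are specified, and convergence is almost sure. The choice of $\alpha_n$ and the induction after (2.6) follow the deterministic analysis of Sabach and Shtern [17].

(2) Theorems 2.3 and 2.4 replace the polynomial loss $n^{hK/2}$ in [1] by a power of $\log n$. We do not know whether any logarithm is necessary for nonlinear convex problems.

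(3) Theorem 2.5 with $q=1$ covers all independent, identically distributed self-adjoint $M_\xi$ with $0\le M_\xi\le I$, including block Kaczmarz steps. For these it improves the rate of [10] to the optimal one. The framework of [10] also permits different distributions with a common mean, which our proof does not cover.

(4) Self-adjointness of $M$ cannot be dropped from Theorem 2.5. In the example of Theorem 2.2(ii) with $\beta=0$, the operators $M_\pm=(I-N_\pm)/3$ satisfy all the other hypotheses with $q=2/3$, while $E_n=\frac32\mathbb E\,\mathcal R(x_n)\ge\|x_0\|^2/(100\sqrt n)$.
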